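# The Minimax Regret of Undiscounted Continuous Reinforcement Learning Against an Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in undiscounted problems with state space $[0,1]^d$ when rewards and transitions also depend on the actions of an arbitrary opponent. We assume only that the optimal bias has bounded span and that the optimal $Q$-function is $\alpha$-Hölder in the state. We prove that the minimax regret is $T^{(d+2\alpha)/(d+3\alpha)+o(1)}$. A model-free algorithm with an exploration bonus attains this rate. The main result is the matching lower bound. It holds under the usual Hölder conditions on the model, even when the opponent's actions are observed. In particular, the rate $T^{3/4}$ of UCCRL and C-SCAL⁺ for one-dimensional Lipschitz problems is optimal once an opponent is present. Further smoothness does not help: the exponent $(d+2)/(d+3)$ persists for games with $T^{o(1)}$ learner actions, rewards that are affine in the state, and transitions that do not depend on the state.

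## 1. Introduction

An agent in a continuous state space rarely sees the same state twice, so it can only learn by transferring experience between nearby states. The basic statistical question is how much regret this transfer costs.

For contextual bandits the answer is known. If mean rewards are $\alpha$-Hölder on $[0,1]^d$, running one bandit algorithm in each cell of a grid gives regret of order $T^{(d+\alpha)/(d+2\alpha)}$. This is optimal, and it remains achievable with adversarial rewards (see Slivkins, 2014). In episodic Markov decision processes (MDPs) with a Lipschitz optimal $Q$-function, the exponent is again that of bandits (Song and Sun, 2019; Sinclair et al., 2019).

The undiscounted setting has no resets and has been harder to analyse. For Hölder rewards and transitions, UCCRL (Ortner and Ryabko, 2012) has regret $\widetilde O(T^{(2d+\alpha)/(2d+2\alpha)})$, which is $\widetilde O(T^{3/4})$ when $d=\alpha=1$. Qian et al. (2018) obtained the same rate with an implementable algorithm, C-SCAL⁺, that adds an exploration bonus to an aggregated model. They asked whether the extra dependence on the number of states in their analysis reflects a real difficulty. For finite MDPs it does not, as far as the leading term is concerned (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026).

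These results need the observed state to be Markov, up to the discretization error. This fails when the state is a low-dimensional embedding of a larger system, as in the count-based methods that motivated Qian et al., or when other agents are present. A standard remedy is to assign everything that is not modelled to an opponent and to compete with the value of the resulting game (Wei et al., 2017). For finite episodic games, Tian et al. (2021) proved a $T^{2/3}$ regret bound that does not depend on the number of actions of the opponent. Appel and Kosoy (2025) improved this to $\sqrt T$ in the turn-based case, and Liu et al. (2026) did so for simultaneous moves. Thus an opponent does not change the regret exponent in contextual bandits or in finite episodic problems.

In this paper we show that an opponent does change the exponent when the state is both continuous and controlled, and we determine the new exponent.

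**Theorem 1.** *Fix $d\ge1$ and $\alpha\in(0,1]$, and let $\nu=3+d/\alpha$. Consider games on $[0,1]^d$ with $A\ge2$ learner actions, bias span at most $c$, and an $(L,\alpha)$-Hölder optimal $Q$-function, where $c,L\ge1$.*

1. *The algorithm V-Descent of Sec. 3 has, with high probability and against every opponent, regret*
$$\widetilde O\Big(\big(c^3AL^{d/\alpha}\big)^{1/\nu}\;T^{\frac{d+2\alpha}{d+3\alpha}}\Big).$$
2. *For large $T$, every algorithm has expected regret at least*
$$\big(AL^{d/\alpha}\big)^{1/\nu}\;T^{\frac{d+2\alpha}{d+3\alpha}-o(1)}$$
*on some such game with $c=1$.*
3. *The lower bound $T^{\frac{d+2}{d+3}-o(1)}$ already holds for games with $A=T^{o(1)}$, rewards affine in the state, and deterministic transitions that do not depend on the state.*

For Lipschitz problems, an opponent therefore costs exactly one dimension, since $(d+2)/(d+3)$ is the bandit exponent in dimension $d+1$. By part 3, no regret bound that is polynomial in $A$ and independent of the opponent's action set can benefit from derivatives beyond the first. This contrasts with MDPs, where smoother transitions improve the known rates (Lakshmanan et al., 2015). The exponent in part 1 equals that of UCCRL and C-SCAL⁺ when $d=\alpha=1$ and is smaller in all other cases, although our assumptions are weaker.

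The upper bound is the less surprising half. Its exponent is what one gets by discretizing a tabular bound of order $S^{1/3}T^{2/3}$, such as those of Wei et al. (2020) for undiscounted MDPs and Tian et al. (2021) for episodic games. The lower bound shows that the recent $\sqrt T$ algorithms for finite games cannot improve on this exponent in continuous spaces. It needs an opponent, and it makes no claim about fully observed MDPs.

## 2. Preliminaries

### 2.1 Stochastic games

The state space is $\mathcal S=[0,1]^d$, with the supremum norm $\|\cdot\|$. The learner has a set $\mathcal A$ of $A\ge2$ actions. The opponent has a finite action set $\mathcal B$ of arbitrary size. When the players choose $(a,b)$ in state $s$, the learner receives a random reward in $[0,1]$ with mean $r(s,a,b)$, and the next state has law $p(\cdot|s,a,b)$. An MDP is the case $|\mathcal B|=1$.

**Assumption 2.** *There are $g^*\in\mathbb R$ and a measurable function $h^*$ with $\sup h^*-\inf h^*\le c$ such that, for all $s$,*
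$$h^*(s)=\max_{\pi}\min_{b\in\mathcal B}\sum_a\pi(a)Q^*(s,a,b),\qquad Q^*(s,a,b):=r(s,a,b)-g^*+\int h^*(s')\,p(\mathrm ds'|s,a,b),\tag{1}$$
*where $\pi$ ranges over distributions on $\mathcal A$.*

Eq. 1 is the optimality equation. It implies that $g^*\in[0,1]$ is the long-run average value of the game from every state.

### 2.2 Smoothness

**Assumption 3.** *For all $s,s',a,b$, we have $|Q^*(s,a,b)-Q^*(s',a,b)|\le L\|s-s'\|^\alpha$.*

By Eq. 1, $h^*$ is then $(L,\alpha)$-Hölder as well. Ortner and Ryabko (2012) and Qian et al. (2018) assume that the model itself is smooth. For games, their condition reads
$$|r(s,a,b)-r(s',a,b)|\le L_0\|s-s'\|^\alpha,\qquad \|p(\cdot|s,a,b)-p(\cdot|s',a,b)\|_1\le L_0\|s-s'\|^\alpha.\tag{2}$$
This implies Asm. 3 with $L=L_0(1+c/2)$. Our upper bound uses only Asm. 3, while our main lower bound holds under Eq. 2.

### 2.3 Learning problem

The learner knows $\mathcal A$, the horizon $T$, and the parameters $c\ge1$, $L\ge1$ and $\alpha$. It does not know $r$ or $p$. The opponent knows the game and the learner's algorithm $\mathfrak A$, and may use the whole history. At step $t$ the two players draw $a_t$ and $b_t$ independently given the past. The regret is
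$$\operatorname{Reg}(\mathfrak A,T)=Tg^*-\sum_{t=1}^Tr_t.$$
The opponent is *observed* if $b_t$ is revealed after step $t$, and *hidden* otherwise. Throughout, $\nu=3+d/\alpha$, so that $1-1/\nu=(d+2\alpha)/(d+3\alpha)$.

## 3. V-Descent: an exploration bonus against an opponent

In this section we prove part 1 of Thm. 1. We describe the algorithm in Sec. 3.1, establish its optimism in Sec. 3.2, and bound its regret in Sec. 3.3. The opponent may be hidden.

### 3.1 The algorithm

Let $\varepsilon=(c^3AL^{d/\alpha}/T)^{1/\nu}$. We assume $\varepsilon\le1$, since otherwise the claimed bound exceeds $T$. Partition $\mathcal S$ into $S=\lceil(L/\varepsilon)^{1/\alpha}\rceil^d$ equal cubes, called cells, and let $I_t$ be the cell containing $s_t$. For a confidence level $\delta\in(0,1)$, set
$$N=\Big\lceil\frac c\varepsilon\Big\rceil,\quad \eta=\frac{\varepsilon}{36c^2},\quad \Omega=\frac{16AT^4}{\delta^2},\quad \iota=\ln(2\Omega),\quad R=4\varepsilon T+\frac{300\,SA\iota c^3}{\varepsilon^2}.$$

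> **V-Descent.** Initialize $V(I)=N\varepsilon$ and $u(I,a)=1$ for all cells $I$ and actions $a$.
>
> For $t=1,\dots,T$:
>
> 1. Set the target gain $g_t=\min\big\{1,\ \frac1t\big(\sum_{\tau<t}r_\tau+7R\lfloor\log_2t\rfloor\big)\big\}$.
> 2. Play $a_t=a$ with probability proportional to $1/u(I_t,a)$. Observe $r_t$ and $s_{t+1}$.
> 3. Compute $y_t=r_t+3\varepsilon-g_t+V(I_{t+1})-V(I_t)$.
> 4. Set $u(I_t,a_t)\leftarrow\max\{1,\ (1-\eta y_t)\,u(I_t,a_t)\}$.
> 5. (*Rejection.*) If $u(I_t,a_t)>\Omega$, decrease $V(I_t)$ by $\varepsilon$ and reset $u(I_t,\cdot)$ to $1$.
> 6. (*Restart.*) If $V(I_t)<0$, return all of $V$ and $u$ to their initial values.

The term $3\varepsilon$ is an exploration bonus that covers the discretization error. Note that $|y_t|\le6c$, so $|\eta y_t|\le1/6$ and $\eta y_t^2\le\varepsilon$.

**Remark.** The algorithm stores $O(SA)$ numbers and does no planning. Running an adversarial bandit in each state against decreasing value estimates is the idea of V-learning, as used by Tian et al. (2021). Steps 2 and 4 are a variant of the log-barrier bandit update (Wei and Luo, 2018).

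### 3.2 Optimism

Normalize $h^*$ so that $\inf h^*=0$. Fix a point $s_I$ in each cell, and let $H(I)=\varepsilon\lfloor h^*(s_I)/\varepsilon\rfloor\in[0,N\varepsilon]$. Write $V_t$ for the vector $V$ at the start of step $t$.

A *test* is the sequence of visits to one cell between two consecutive resets of its weights. Step $t$ is *tight* if
$$g_t\le g^*,\qquad V_t\ge H,\qquad V_t(I_t)=H(I_t).$$

**Lemma 4.** *With probability at least $1-\delta$, no test consisting only of tight steps ends in a rejection.*

Consequently, after a restart, $V$ stays above $H$ for as long as the target gain does not exceed $g^*$. This limits the number of rejections.

**Lemma 5.** *On the event of Lem. 4, every interval of steps on which $g_t\le g^*$ satisfies $\sum_t(g_t-r_t)\le R$.*

### 3.3 Regret analysis of V-Descent

**Theorem 6.** *Under Asm. 2 and 3, against any opponent, with probability at least $1-\delta$,*
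$$\operatorname{Reg}(\text{V-Descent},T)\le7R(1+\log_2T)=O\Big(2^d\ln\frac{AT}{\delta}\,\ln(2T)\,\big(c^3AL^{d/\alpha}\big)^{1/\nu}\,T^{1-1/\nu}\Big).$$

**Proof sketch.** At tight steps, the average of $u(I,\cdot)$ under a maximin strategy of the cell increases by at most $1$ in expectation. Some weight therefore stays far below $\Omega$, and actions with weight near $\Omega$ are almost never played. This gives Lem. 4.

The total of $-y_t$ over a test is at most $A\iota/\eta$, plus $\varepsilon$ per step. An interval as in Lem. 5 meets only $O(SN)$ tests, which gives that lemma.

Finally, $g_t>g^*$ is possible only when the regret so far is at most $7R\log_2t$. Lem. 5 controls all the remaining steps. The full proof is in App. A.

## 4. The lower bound

Write $\psi(X)=\exp\big(-C\sqrt{\ln X\,\ln\ln X}\big)$, which is $X^{-o(1)}$.

**Theorem 7.** *There are constants $C$ and $X_0$, depending only on $d$ and $\alpha$, such that the following holds. In each of the three cases, for every algorithm there are a game of the stated type, satisfying Asm. 2 with $c=1$, and an opponent for which the stated bound holds.*

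*(a) Let $A\ge2$, $L\ge1$ and $X:=T/(AL^{d/\alpha})\ge X_0$. Rewards are $(L,\alpha)$-Hölder in the state, transitions are deterministic and independent of the state, and the opponent is observed. Then*
$$\mathbb E\operatorname{Reg}\ge\psi(X)\,\big(AL^{d/\alpha}\big)^{1/\nu}\,T^{1-1/\nu}.$$

*(b) Let $T\ge X_0$. Rewards are affine and $1$-Lipschitz in the state, transitions are deterministic and independent of the state, the opponent is observed, and $A\le1/\psi(T)$. Then*
$$\mathbb E\operatorname{Reg}\ge\psi(T)\,T^{(d+2)/(d+3)}.$$

*(c) Let $T\ge X_0$. Each player has two actions, the opponent is hidden, and Asm. 3 holds with $L=16$. Then*
$$\mathbb E\operatorname{Reg}\ge\psi(T)\,T^{1-1/\nu}.$$

The usual lower bound places a bandit with gap $\varepsilon$ in each of $\varepsilon^{-d/\alpha}$ cells. We force the learner to solve a fresh bandit about $1/\varepsilon$ times in every cell.

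The opponent can do this by overpaying. It first presents a cell at a reward level above the cell's true value, where any action can be made to look best. It then lowers the level and starts again. The difficulty is that some cell must be presented at its true value at all times, or else the learner would profit from the overpayment. The true values of these cells must also fit a Hölder function without revealing the values of their neighbours. A recursive construction meets both requirements.

Nested hidden regions appear in the lower bound of Kleinberg (2004) for continuum-armed bandits. Our trees are updated by path copying (see Driscoll et al., 1989). The new ingredient is that whole subproblems are replayed as decoys at every scale.

We describe case (a) with $L=1$. The other cases are derived from it in App. B.

### 4.1 The hard games

**Parameters.** Let $\rho=\lceil\sqrt{\ln X\ln\ln X}\rceil$, and set
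$$G=2^\rho,\qquad q=\rho d-1,\qquad m=2^q=G^d/2,\qquad \Lambda=(2G)^\alpha,\qquad J=\Big\lfloor\frac{\ln X}{\nu\ln\Lambda}\Big\rfloor-2,$$
$$D=J(q+1)+1,\qquad k=\Big\lfloor\frac{\Lambda}{5D}\Big\rfloor,\qquad \Delta_l=\Lambda^{-l-2},\qquad \varepsilon=\frac{\Delta_J}2.$$
From here on, $\varepsilon$ denotes this new value. We have $D=O(\ln X)$ and $\ln\Lambda=\Theta(\rho)$. Taking $X_0$ large therefore ensures
$$J\ge1,\qquad \Lambda\ge20,\qquad \frac{\Lambda}{10D}\le k\le m,\qquad Xe^{-k/8}\le\frac12.\tag{3}$$
We write $[n]=\{1,\dots,n\}$.

**Nodes.** Only finitely many states, called nodes, are ever visited. They are the *hub* $o=(0,q,\varnothing)$, which is the initial state, and the triples $(i,\tau,u)$ with *depth* $i\in[J]$, *tier* $\tau\in\{0,\dots,q\}$ and *address* $u\in[2m]^i$.

Nodes of tier $q$ are *gates*, and the others are *forks*. Gates of depth $J$ are *leaves*. The nodes $(i,\tau,(u,e))$, for all $\tau$ and all $e\in[2m]$, *belong to* the gate $(i-1,q,u)$.

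The *layer* of a node is $\lambda(o)=0$ and $\lambda(i,\tau,u)=(i-1)(q+1)+\tau+1$. We put $w(x)=D-\lambda(x)\in[D]$.

**Hidden variables.** A *context* for a node of depth $i$ is a sequence $\gamma\in[k+1]^i$. A *play* is a pair $(v,\gamma)$ of a gate and a context for it. Draw the following independently and uniformly:

- a *best arm* $a^\circ(v,\gamma)\in\mathcal A$ for each play of a leaf;
- positions $\theta_1(v,\gamma),\dots,\theta_k(v,\gamma)\in[m]$ for each other play.

Each outcome of these draws defines one game.

**Trees.** A play of a gate $v=(i-1,q,u)$ that is not a leaf has $k$ *stages*. Stage $j$ has a complete binary tree $\mathcal T_j(v,\gamma)$ of height $q$, whose positions hold nodes belonging to $v$.

- In $\mathcal T_1$, the $e$-th position at distance $\tau$ from the root holds $(i,\tau,(u,e))$. The $m$ bottom positions thus hold gates.
- The *winning path* of stage $j$ runs from the root to bottom position $\theta_j(v,\gamma)$.
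- To obtain $\mathcal T_{j+1}$, replace the tier-$\tau$ node of the winning path by the unused node $(i,\tau,(u,m+j))$, for every $\tau$.

Three facts follow directly.

- (F1) A node on the winning path of a stage occurs in no later tree.
- (F2) The root of $\mathcal T_j(v,\gamma)$ does not depend on $\gamma$, and it lies on the winning path of stage $j$.
- (F3) While a fork stays in the trees of a play, its two children do not change. Indeed, a winning path through a child also passes through the fork.

A pair $(x,\gamma)$ is *admissible* according to the following recursion. The pair $(o,\varnothing)$ is admissible. If $(v,\gamma)$ is admissible, $j\in[k]$ and $x\in\mathcal T_j(v,\gamma)$, then $(x,(\gamma,j))$ is admissible.

**Values.** Each node has a *true context* $\kappa(x)$. We set $\kappa(o)=\varnothing$. If $x$ belongs to $v$, then $\kappa(x)=(\kappa(v),j^*(x))$. Here $j^*(x)$ is the stage of the play $(v,\kappa(v))$ whose winning path contains $x$, or $k+1$ if there is no such stage. Define
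$$\sigma(\gamma)=\sum_{l\ge1}\gamma_l\Delta_l,\qquad U(x,\gamma)=-w(x)\,\sigma(\gamma),\qquad h(x)=U(x,\kappa(x)).$$
The number $U(x,\gamma)$ is the value that $x$ appears to have in context $\gamma$, and $h(x)$ will be its true bias. Both lie in $[-\Delta_0,0]$, because $2D(k+1)\Delta_1\le\Delta_0$.

**Actions of the opponent.** Each $b\in\mathcal B$ has an *anchor* node $x$. For each learner action $a$, it specifies a next node $f_b(a)$ and a base reward $\mu_b(a)$. In the first four rows of the table, $(x,\gamma)$ must be admissible.

| Action $b$ | Condition | $f_b(a)$ | $\mu_b(a)-\frac12$ |
|---|---|---|---|
| $\mathrm{Enter}(x,\gamma,j)$ | $x$ a gate but not a leaf, $j\in[k]$ | the root $x'$ of $\mathcal T_j(x,\gamma)$ | $U(x,\gamma)-U(x',(\gamma,j))$ |
| $\mathrm{Move}(x,\gamma)$ | $x$ a fork | its child $x'$ in the tree given by $\gamma$: left if $a=1$, right otherwise | $U(x,\gamma)-U(x',\gamma)$ |
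| $\mathrm{Pull}(x,\gamma)$ | $x$ a leaf | $o$ | $U(x,\gamma)-\varepsilon\mathbf 1\{a\ne a^\circ(x,\gamma)\}$ |
| $\mathrm{Exit}(x,\gamma)$ | $x$ a gate, $\gamma\ne\kappa(x)$ | $o$ | $U(x,\gamma)-\varepsilon$ |
| $\mathrm{Reset}(x)$ | none | $o$ | $h(x)$ |

A name whose conditions fail is treated as a synonym of $\mathrm{Reset}(x)$. Thus the set $\mathcal B$ of names does not depend on the hidden variables.

**Embedding.** Identify $[2m]$ with $\{0,\dots,G-1\}^d$. The *digits* of $x=(i,\tau,u)$ are $\xi_0(x)=(\lambda(x),0,\dots,0)$, then $\xi_l(x)=u_l$ for $1\le l\le i$, and $\xi_l(x)=0$ for $i<l\le J$. We identify $x$ with the point
$$\frac1D\sum_{l=0}^J(2G)^{-l}\xi_l(x)\in\Big[0,1-\frac1{2D}\Big]^d.$$
For distinct nodes $x,y$, let $\ell(x,y)$ be the first index at which their digits differ. Since $\sum_{l\ge1}(G-1)(2G)^{-l}<1/2$,
$$\|x-y\|\ge\frac{(2G)^{-\ell(x,y)}}{2D}.\tag{4}$$

**The game.** Suppose that in state $s$ the learner plays $a$ and the opponent plays $b$ with anchor $x$. The next state is $f_b(a)$, and the reward is Bernoulli with mean
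$$r(s,a,b)=\mu_b(a)+\min\big\{\tfrac14,\ \|s-x\|^\alpha\big\}.\tag{5}$$
We call the second term the *penalty*. It discourages the opponent from using an action away from its anchor.

### 4.2 The optimality equation

For $b$ anchored at $x$, define the *slack*
$$\operatorname{sl}(b,a)=\mu_b(a)-\tfrac12+h(f_b(a))-h(x).$$

**Lemma 8.** *Let $x$ be a node of depth $i$.*

*(i) There is an action $a^*(x)$ such that $\operatorname{sl}(b,a^*(x))\ge0$ for all $b$ anchored at $x$.*

*(ii) For all $a$ and all $b$ anchored at $x$, $\operatorname{sl}(b,a)\ge-Dk\Delta_i$.*

**Proof.** We first show that every admissible pair satisfies $\gamma\le\kappa(x)$ in lexicographic order. Let $x$ belong to $v$, and write $\gamma=(\gamma^-,j)$. By induction, $\gamma^-\le\kappa(v)$. If equality holds, then $x\in\mathcal T_j(v,\kappa(v))$, and (F1) gives $j\le j^*(x)$.

Let $E=\sigma(\kappa(x))-\sigma(\gamma)$. If $\gamma$ and $\kappa(x)$ first differ at index $l$, then
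$$E\ge\Delta_l-k\sum_{l'>l}\Delta_{l'}\ge\Delta_l/2.\tag{6}$$
If they are equal, then $E=0$. We now treat each type of action.

*Reset.* The slack is $0$.

*Enter.* By (F2), $\kappa(x')=(\kappa(x),j)$. Since $w(x')=w(x)-1$, the slack is $w(x)E-(w(x)-1)E=E\ge0$.

*Exit.* The slack is $w(x)E-\varepsilon$, which is nonnegative by Eq. 6.

*Pull.* Take $a^*(x)=a^\circ(x,\kappa(x))$. The slack is $E-\varepsilon\mathbf 1\{a\ne a^\circ(x,\gamma)\}\ge-\varepsilon$. If $\gamma\ne\kappa(x)$, it is nonnegative by Eq. 6. If $\gamma=\kappa(x)$, it vanishes at $a^*(x)$.

*Move.* Here $x$ and $x'$ belong to the same gate $v$, so
$$\operatorname{sl}(b,a)=E-(w(x)-1)\big(j^*(x')-j^*(x)\big)\Delta_i\ge E-Dk\Delta_i.$$
This proves (ii). For (i), let $a^*(x)$ be the direction taken at $x$ by the winning path of stage $j^*(x)$ in the play $(v,\kappa(v))$. If $j^*(x)=k+1$, choose it arbitrarily. Write $\gamma=(\gamma^-,j)$.

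If $\gamma^-\ne\kappa(v)$, then Eq. 6 gives $E\ge\Delta_{i-1}/2\ge Dk\Delta_i$, so every action has nonnegative slack.

If $\gamma^-=\kappa(v)$, the child $x'$ reached by $a^*(x)$ satisfies $j^*(x')\le j^*(x)$. This is trivial when $j^*(x)=k+1$, and it holds with equality by (F3) otherwise. The slack is then at least $E\ge0$. ∎

**Lemma 9.** *The game satisfies Asm. 2 with $g^*=1/2$ and $c=1$, and Asm. 3 with $L=1$. Moreover, $h^*=h$ on the nodes.*

**Proof.** Let $b$ be anchored at $x$, let $y\ne x$ be a node, and put $\ell=\ell(x,y)$. We claim that $|h(x)-h(y)|\le2Dk\Delta_\ell$. If $\ell=0$, this follows from $h\in[-\Delta_0,0]$. If $\ell\ge1$, the two nodes have the same layer and the same first $\ell-1$ address entries. Their true contexts then agree in the first $\ell-1$ entries, and the claim follows.

The depth of $x$ is at least $\ell$. Hence Lem. 8(ii) gives, for all $a$,
$$\mu_b(a)-\tfrac12+h(f_b(a))\ge h(y)-3Dk\Delta_\ell\ge h(y)-\Lambda^{-\ell-1}.\tag{7}$$
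By Eq. 4, the penalty of $b$ at $y$ is at least $\min\{1/4,\Lambda^{-\ell}/(2D)\}\ge\Lambda^{-\ell-1}$.

Define $Q^*(s,a,b)=r(s,a,b)-\frac12+h(f_b(a))$. We have just shown that $Q^*(y,a,b)\ge h(y)$ whenever $b$ is not anchored at $y$. Together with Lem. 8(i), this shows that $a^*(y)$ secures $h(y)$ against every $b$. The action $\mathrm{Reset}(y)$ holds the learner to $h(y)$. So Eq. 1 holds at the nodes.

All transitions lead to nodes, so we may use Eq. 1 to define $h^*$ at the other states. Finally, $Q^*$ is $(1,\alpha)$-Hölder and takes values in $[-\frac12,\frac12]$. ∎

### 4.3 Regret analysis

**The opponent.** A *round* is a walk from the hub back to the hub. The opponent always uses an action anchored at the current node, so the penalty is zero. It keeps a current stage for every play, initially $1$. It also keeps a current context $\gamma$, which is empty at the hub. It acts as follows.

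- At a fork $x$, it uses $\mathrm{Move}(x,\gamma)$.
- At a gate $x$ whose play $(x,\gamma)$ is completed, it uses $\mathrm{Exit}(x,\gamma)$, or $\mathrm{Reset}(o)$ if $x=o$.
- At any other leaf, it uses $\mathrm{Pull}(x,\gamma)$.
- At any other gate, it uses $\mathrm{Enter}(x,\gamma,j)$, where $j$ is the current stage of $(x,\gamma)$, and it appends $j$ to the context.

A play of a leaf is *completed* after
$$n=\Big\lfloor\frac{A}{384\cdot256^J\varepsilon^2}\Big\rfloor$$
pulls. The *subplays* of stage $j$ of a play $(v,\gamma)$ are the $m$ plays $(x,(\gamma,j))$ with $x$ at the bottom of $\mathcal T_j(v,\gamma)$. The stage ends when the subplay at position $\theta_j(v,\gamma)$ is completed. The play $(v,\gamma)$ is completed when its stage $k$ ends.

All pairs used by this opponent are admissible. The extra condition for Exit holds too. A completed subplay $(x,(\gamma,j))$ can be reached only if it is not the winning subplay of its stage, and then $(\gamma,j)\ne\kappa(x)$.

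**Proof sketch of Thm. 7(a).** The terms $U$ telescope along a round. A round therefore has expected regret $\varepsilon$ if it ends with an Exit or with a pull that misses the best arm, and $0$ otherwise. The number $n$ is too small for the learner to identify a best arm, so a completed leaf play costs about $\varepsilon n\approx A/\varepsilon$.

Nothing distinguishes the winning subplay of a stage from the others until it is completed. Completing a play therefore requires completing about $mk$ subplays. Completing the play of the hub requires about $(mk)^J\approx\varepsilon^{-1-d/\alpha}$ leaf plays.

Up to factors $X^{o(1)}$, the learner suffers regret $A\varepsilon^{-2-d/\alpha}$ within $A\varepsilon^{-3-d/\alpha}$ steps. App. B.1 gives the full proof.

**Remark.** This opponent is deterministic and has finite memory. Together with the game, it forms an ordinary finite MDP whose state is a node and a memory content. The optimal gain of that MDP is $1/2$, and it is attained by the policy $a^*$, which looks only at the node. Thm. 7(a) can therefore also be read as a lower bound for learning from an embedding that is not Markov.

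## 5. Conclusion

We determined the minimax regret exponent of undiscounted learning in Hölder games on $[0,1]^d$. The exponent is $(d+2\alpha)/(d+3\alpha)$, whether smoothness is assumed of the model or only of the optimal $Q$-function, and whether the opponent is observed or hidden. It is strictly worse than the bandit exponent, and a simple model-free algorithm attains it.

Several questions remain open. Our bounds differ by a factor $\exp(O(\sqrt{\ln T\ln\ln T}))$, and we have not determined the optimal dependence on $c$. The affine lower bound uses a slowly growing number of learner actions, so higher smoothness might still help when that number is fixed. Finally, our construction relies on overpayment, so it does not settle the exponent for undiscounted MDPs that satisfy only Asm. 2 and 3.

---

**Structure of the appendix.** App. A proves the upper bound and App. B completes the three lower bounds. App. C states the standard results used in both.

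## Appendix A. The analysis of V-Descent

### A.1 Optimism (proof of Lem. 4)

Let $\mathcal F_t$ be generated by the history up to $s_t$ and by $b_t$, but not by $a_t$. Whether step $t$ is tight is determined by $\mathcal F_t$. Let $\pi_I$ attain the maximum in Eq. 1 at $s_I$.

Both $Q^*$ and $h^*$ vary by at most $\varepsilon$ on a cell. At a tight step, every state $s'$ in a cell $I'$ thus satisfies $V_t(I')\ge H(I')\ge h^*(s')-2\varepsilon$. With $I=I_t$, it follows that
$$\sum_a\pi_I(a)\,\mathbb E[y_t\mid\mathcal F_t,a_t=a]\ge\sum_a\pi_I(a)Q^*(s_t,a,b_t)+\varepsilon-H(I)\ge h^*(s_I)-H(I)\ge0.\tag{8}$$

Fix $t_0\le T$, and consider the test whose first visit is at step $t_0$, if there is one. Let $I$ be its cell. Define $\Phi_t=\sum_a\pi_I(a)u_t(I,a)$, where $u_t$ denotes the weights at the start of step $t$. We freeze $\Phi_t$ just before the first visit of the test that is not tight, or just before the weights of $I$ are reset.

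At a tight visit, the probability of playing $a$ is $z_t/u_t(I,a)$, where $z_t>0$ does not depend on $a$. The new weight of the played action is at most $(1-\eta y_t)u_t(I,a_t)+1$. By Eq. 8,
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le1-\eta z_t\sum_a\pi_I(a)\,\mathbb E[y_t\mid\mathcal F_t,a_t=a]\le1.$$
Hence $\Phi_t+T+1-t$, for $t_0\le t\le T+1$, is a nonnegative supermartingale with initial value at most $2T$. Put $K=4T^2/\delta$. By Ville's inequality, $\Phi_t$ reaches $K$ with probability at most $\delta/(2T)$.

While $\Phi_t<K$, some weight of the cell is below $K$. Each action with weight above $\Omega/2$ is then played with probability at most $2K/\Omega$. A rejection requires playing such an action. So the probability that this test has only tight steps and ends in a rejection is at most
$$\frac\delta{2T}+\frac{2KAT}\Omega=\frac\delta T.$$
A union bound over $t_0$ completes the proof. ∎

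### A.2 Intervals with a feasible target (proof of Lem. 5)

Let $g_t\le g^*$ on $[t_1,t_2]$. We first show that this interval contains at most one restart.

After a restart, $V\ge H$ and all tests are new. Both $V$ and $H$ take values in $\varepsilon\mathbb Z$. The first violation of $V\ge H$ would therefore come from a rejection in a cell with $V(I)=H(I)$. Since $V(I)$ is constant during a test, all steps of that test would be tight, which Lem. 4 excludes. So $V\ge H\ge0$ until the end of the interval, and no second restart occurs.

It follows that the interval contains at most $2SN$ rejections that do not cause a restart. It meets at most $2S+2SN\le4SN$ tests.

Consider the steps of one test that lie in the interval. Each weight starts at $1$ or more and ends, before any reset, at $2\Omega$ or less. By step 4 of the algorithm, $\sum\ln(1-\eta y_t)\le A\iota$ over these steps. We have $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, and $\eta y_t^2\le\varepsilon$. Summing over tests gives
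$$-\sum_{t=t_1}^{t_2}y_t\le\frac{4SNA\iota}\eta+\varepsilon T.$$

Next, $V$ takes values in $[0,N\varepsilon]$ at the start of each step. From one step to the next it decreases only at a rejection without restart, and then by $\varepsilon$. Therefore
$$\sum_{t=t_1}^{t_2}\big(V_t(I_{t+1})-V_t(I_t)\big)\le N\varepsilon+\sum_{t=t_1}^{t_2}(V_t-V_{t+1})(I_{t+1})\le3SN\varepsilon.$$
By the definition of $y_t$, and since $N\le2c/\varepsilon$,
$$\sum_{t=t_1}^{t_2}(g_t-r_t)\le4\varepsilon T+\frac{144\,SNA\iota c^2}\varepsilon+3SN\varepsilon\le R.\qquad∎$$

### A.3 Completing the proof of Thm. 6

We work on the event of Lem. 4. Let $\mathcal R_t=tg^*-\sum_{\tau\le t}r_\tau$ and $\beta_j=7Rj$. We show by induction on $j$ that $\mathcal R_t\le\beta_{j+1}$ for all $t\le T$ with $t<2^{j+1}$. For $j=0$ this holds because $\mathcal R_1\le1$.

Let $j\ge1$, and consider the steps $t\le T$ in $[2^j,2^{j+1})$. The definition of $g_t$ gives
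$$g_t>g^*\ \Longrightarrow\ \mathcal R_t\le\beta_j,\qquad\qquad g^*-g_t\le\frac{(\mathcal R_{t-1}-\beta_j)_++1}t.$$
Let $E$ be the maximum of $(\mathcal R_t-\beta_j)_+$ over these steps. Given such a step $t$, let $t'$ be the last step in $[2^j,t]$ with $g_{t'}>g^*$. If there is none, let $t'=2^j-1$. In both cases $\mathcal R_{t'}\le\beta_j$, and Lem. 5 applies to $(t',t]$. Hence
$$\mathcal R_t\le\beta_j+R+(E+1)\sum_{\tau=2^j}^{2^{j+1}-1}\frac1\tau\le\beta_j+R+\frac56(E+1).$$
Thus $E\le6R+5\le7R$, which completes the induction.

Finally, $S\le2^d(L/\varepsilon)^{d/\alpha}$. The choice of $\varepsilon$ then gives $R\le(4+300\cdot2^d\iota)\,\varepsilon T$. ∎

## Appendix B. The analysis of the hard games

### B.1 Hölder rewards (proof of Thm. 7(a))

Probabilities include the draw of the hidden variables. A lower bound on the resulting average regret implies the same bound for some fixed game. Put
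$$M=(2mk)^J,\qquad Z_0=(mk/8)^J=16^{-J}M.$$
There are $M$ leaf plays with context in $[k]^J$. There are at most $M$ other plays whose contexts have all entries in $[k]$. Also $M\le\Lambda^{(1+d/\alpha)J}\le X$.

The opponent follows Sec. 4.3 for $2nM$ rounds, which we call the *run*. Afterwards it uses $\mathrm{Reset}(o)$, which causes zero expected regret. A round has at most $D$ steps, and we check below that the run fits within the horizon.

Let $Z$ be the number of leaf plays completed during the run. Let $Y$ be the number of Exit actions, and let $Y'$ be the number of pulls that miss the best arm. By telescoping,
$$\mathbb E\operatorname{Reg}=\varepsilon\,\mathbb E[Y+Y'].\tag{9}$$

The run can be generated without computing any true context $\kappa(x)$. In particular, $\theta_j(v,\gamma)$ is consulted during stage $j$ only to decide whether a newly completed subplay ends the stage, and it is not consulted earlier. The best arm $a^\circ(x,\gamma)$ enters only through the rewards of $\mathrm{Pull}(x,\gamma)$.

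#### B.1.1 Many plays are completed

**Lemma 10.** $\mathbb E[Z+Y/n]\ge Z_0/2$.

**Proof.** Fix a play $(v,\gamma)$ of a gate that is not a leaf. Let $\chi_j$ indicate that its stage $j$ ends during the run with at most $m/2$ completed subplays.

Condition on the learner's random seed, on the uniform variables that generate the rewards, and on all hidden variables except $\theta_j,\dots,\theta_k$ of this play. This determines $\chi_1,\dots,\chi_{j-1}$.

The runs for two different values of $\theta_j$ coincide until stage $j$ ends in one of them, and the stage does not end in the other at that moment. So different values of $\theta_j$ end the stage after different numbers of completed subplays, if they end it at all. At most $m/2$ of the $m$ values therefore give $\chi_j=1$.

Thus $\mathbb E[\chi_j\mid\chi_1,\dots,\chi_{j-1}]\le1/2$. By the Azuma–Hoeffding inequality, $\sum_j\chi_j\ge3k/4$ with probability at most $e^{-k/8}$.

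By Eq. 3 and a union bound, with probability at least $1/2$ this happens for no play. On that event, every completed play of a gate that is not a leaf has at least $mk/8$ completed subplays. Different plays have disjoint sets of subplays. So if the play of the hub is completed, then $Z\ge Z_0$.

If it is not completed, each of the $2nM$ rounds ends with a Pull or an Exit. There are at most $nM$ pulls, so $Y/n\ge M\ge Z_0$. ∎

#### B.1.2 Completed plays cause regret

**Lemma 11.** $\mathbb E\,Y'\ge n\big(\tfrac12\mathbb EZ-\tfrac18Z_0\big)$.

**Proof.** We use the change of measure of Auer et al. (2002). Fix a leaf play $(x,\gamma)$. Let $\mathbb P_a$ be the law of the run given $a^\circ(x,\gamma)=a$. Let $\mathbb P_0$ be its law when all arms of this play have mean $\frac12+U(x,\gamma)-\varepsilon$. Let $N_a$ count the pulls of arm $a$ in this play, so that $\sum_aN_a\le n$.

All means involved lie in $[1/4,3/4]$. The chain rule therefore gives $\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le\frac{16}3\varepsilon^2\,\mathbb E_0N_a$. By the inequalities of Pinsker and Jensen,
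$$\frac1A\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{\frac{8n\varepsilon^2}{3A}}\le\frac{16^{-J}}{12}=:\zeta.$$

Let $\mathcal C$ be the event that the play is completed. Under $\mathbb P_a$, the number of misses in this play is at least $n\mathbf 1_{\mathcal C}(1-N_a/n)$. The factor multiplying $n$ lies in $[0,1]$, so
$$\frac1A\sum_a\mathbb E_a\Big[\mathbf 1_{\mathcal C}\Big(1-\frac{N_a}n\Big)\Big]\ge\Big(1-\frac1A\Big)\mathbb P_0(\mathcal C)-\zeta\ge\frac12\mathbb P(\mathcal C)-\frac32\zeta.$$
Sum over the $M$ leaf plays, and note that $\frac32\zeta M=Z_0/8$. ∎

By Eq. 9 and Lem. 10 and 11, the expected regret of a run is at least $\varepsilon nZ_0/8$.

#### B.1.3 Completing the proof

For general $L\ge1$, split the cube into $W=\lfloor L^{1/\alpha}\rfloor^d$ equal subcubes. Place an independent scaled copy of the construction in each, and use the penalty $\min\{1/4,L\|s-x\|^\alpha\}$. At each hub but the last, give the opponent one more action, which leads to the next hub with base reward $1/2$. Its slack is $0$.

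Distances within a copy are multiplied by at least $L^{-1/\alpha}$. Nodes of different copies are at distance at least $L^{-1/\alpha}/(2D)$, and we treat such pairs as having $\ell=0$. The proof of Lem. 9 then applies unchanged, and gives Asm. 3 with constant $L$.

The opponent performs one run in each copy in turn. Conditionally on the past, each run has expected regret at least $\varepsilon nZ_0/8$.

We check that the runs fit within the horizon. We have $n\le A\Lambda^{2J+4}/96$ and $D\le\Lambda$. The choice of $J$ gives $\Lambda^{\nu(J+2)}\le X$, and $\nu\ge4$. The total duration is thus at most
$$W(2nMD+1)\le L^{d/\alpha}A\,\Lambda^{\nu J+5}\le L^{d/\alpha}AX=T.$$

For the regret, we use the estimates
$$W\ge2^{-d}L^{d/\alpha},\qquad \varepsilon n\ge\frac{A\Lambda^J}{256^J},\qquad \frac{mk}8\ge\frac{\Lambda^{1+d/\alpha}}{160\cdot2^dD},\qquad \Lambda^J\ge X^{1/\nu}\Lambda^{-3}.$$
They give
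$$\mathbb E\operatorname{Reg}\ge\frac{W\varepsilon nZ_0}8\ge\frac{AL^{d/\alpha}\,X^{1-1/\nu}}{2^{d+3}\,\Lambda^{3\nu}\,(2^{d+16}D)^J}.$$
We have $\ln\Lambda=O(\rho)$ and $J\ln(2^{d+16}D)=O(\ln X\ln\ln X/\rho)=O(\rho)$. The denominator is therefore $e^{O(\rho)}$, as claimed. ∎

### B.2 Affine rewards (proof of Thm. 7(b))

Take the construction with $\alpha=L=1$ and two learner actions, so that $X=T/2$ and $\Lambda=2G$. We replace the penalty by a function that is affine in the state. The learner's mixed strategy will supply the missing nonlinearity.

A learner action is now a triple $(a,l,\xi)$. Here $a$ is one of the two original actions, $l\in\{0,\dots,J\}$, and $\xi$ is a possible value of the $l$-th digit. There are at most $2(D+2mJ)=e^{O(\rho)}$ such triples. For $b$ anchored at $x$, the next state is still $f_b(a)$, and the mean reward is
$$\mu_b(a)+\frac{(3d)^{-l}}{4d}\,\big\langle s-x,\ \operatorname{sgn}(\xi-\xi_l(x))\big\rangle.$$
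The sign is taken coordinatewise, with $\operatorname{sgn}0=0$. The new penalty is affine and $\frac14$-Lipschitz in $s$. It is at most $1/4$ in absolute value, and it vanishes at $s=x$.

At a node $y$, let $\pi_y$ play $(a^*(y),l,\xi_l(y))$ with $l$ uniform on $\{0,\dots,J\}$. Let $x\ne y$ be a node and $\ell=\ell(x,y)$. Put
$$\omega_l=\big\langle y-x,\ \operatorname{sgn}(\xi_l(y)-\xi_l(x))\big\rangle.$$
For $l<\ell$ we have $\omega_l=0$. For $l>\ell$ we have $\omega_l\ge-d\|y-x\|$.

Now take $l=\ell$. In each coordinate where the $\ell$-th digits differ, $y-x$ has the sign of the digit difference and magnitude above $\Lambda^{-\ell}/(2D)$. In every other coordinate its magnitude is below this number. Hence $\omega_\ell\ge\|y-x\|$.

Since $d\sum_{l>\ell}(3d)^{-l}\le(3d)^{-\ell}/2$, the mean penalty at $y$ under $\pi_y$ is at least
$$\frac{(3d)^{-\ell}\,\|y-x\|}{8d(J+1)}\ge\frac{\Lambda^{-\ell}}{16d(J+1)D(3d)^J}\ge\Lambda^{-\ell-1}.$$
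The last inequality holds for large $T$, because $J=o(\rho)$ and $\ln D=o(\rho)$.

By Eq. 7 and Lem. 8(i), $\pi_y$ secures $h(y)$ against every $b$. The action $\mathrm{Reset}(y)$ again holds the learner to $h(y)$. As in Lem. 9, Asm. 2 holds with $g^*=1/2$ and $c=1$.

Against the opponent of Sec. 4.3 the penalty is always zero, so the components $(l,\xi)$ have no effect. The regret bound of App. B.1 applies with $\nu=d+3$. ∎

### B.3 Two hidden actions (proof of Thm. 7(c))

Start from the game of part (a) with $A=2$, $L=1$ and a horizon $T'\le T$ chosen below. Define $F(s,a)=\min_bQ^*(s,a,b)$, which is $(1,\alpha)$-Hölder in $s$.

By the proof of Lem. 9, $h(x)=\max_aF(x,a)$ at every node. Moreover, $F(x,a)\in[-3\Delta_0,0]$, and for $b$ anchored at $x$,
$$0\le Q^*(x,a,b)-F(x,a)\le4\Delta_0\le\tfrac14.$$

We build a new game in which the opponent's action is a bit $z\in\{0,1\}$. Each node $x$ is replaced by three kinds of states.

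- *Selection states* form the interior of a complete binary tree of height $\lceil\log_2|\mathcal B|\rceil$. The opponent's bit chooses the child, and the reward is $1/2$. Each branch ends at a decision state $(x,b)$, and every $b$ anchored at $x$ occurs.
- At a *decision state* $(x,b)$, the learner's action $a\in\{1,2\}$ leads to the payment state $(x,b,a)$, with reward $1/2$.
- At a *payment state* $(x,b,a)$, the next state is the root of the selection tree of $f_b(a)$. The reward is Bernoulli with mean $\frac12+F(x,a)-h(f_b(a))+z/4$.

Eq. 1 holds on these states with $g^*=1/2$. The biases of the three kinds are $h(x)$, $h(x)$ and $F(x,a)$. Their $Q$-values are $h(x)$, $F(x,a)$ and $F(x,a)+z/4$. None of these depends on $b$.

We now place the states in the cube. A state attached to $x$ has nominal position $x/8+(j/4,0,\dots,0)$. Here $j=0$ for selection states, $j=1$ for decision states, and $j=1+a$ for payment states. States with the same nominal position have the same $Q$-values. We move them to distinct nearby points, so close that distances between different nominal positions shrink by at most one half. This placement does not depend on the hidden variables.

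For states with the same $j$, the $Q$-values are $(16,\alpha)$-Hölder because $F$ and $h$ are $(1,\alpha)$-Hölder. States with different $j$ are at distance at least $1/16$, and their $Q$-values differ by at most $1$. So the $Q$-function is $(16,\alpha)$-Hölder on this finite set.

Extend it to the cube by McShane's theorem, with values in $[-\frac12,\frac12]$. At each remaining state, let the mean reward be $\frac12$ plus the extended $Q$-value. Let the next state be the root of the hub's selection tree, whose bias is $0$, and define the bias of the state by Eq. 1. Then Asm. 2 and 3 hold with $c=1$ and $L=16$.

The new opponent steers through each selection tree to the action $b$ that the old opponent would use. At $(x,b,a)$ it plays $z=1$ with probability $4\big(Q^*(x,a,b)-F(x,a)\big)$. Since $z$ is hidden, the learner sees a Bernoulli reward with mean $\mu_b(a)$.

Any learner for the new game therefore yields a learner for the old game with the same expected regret. One old step takes $\lceil\log_2|\mathcal B|\rceil+2\le C'\ln T$ new steps, for a constant $C'$. Apply part (a) with $T'=\lfloor T/(C'\ln T)\rfloor$, and absorb the logarithm into $\psi$. ∎

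## Appendix C. Standard results

**Ville's inequality.** If $(\Phi_t)$ is a nonnegative supermartingale and $K>0$, then $\mathbb P(\sup_t\Phi_t\ge K)\le\mathbb E\Phi_0/K$.

**Azuma–Hoeffding inequality.** If $\chi_1,\dots,\chi_k\in[0,1]$ satisfy $\mathbb E[\chi_j\mid\chi_1,\dots,\chi_{j-1}]\le1/2$, then $\mathbb P(\sum_j\chi_j\ge k/2+x)\le e^{-2x^2/k}$ for all $x\ge0$.

**Pinsker's inequality.** For probability measures $\mathbb P,\mathbb P'$, we have $\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')/2}$. The expectations of a $[0,1]$-valued variable under the two measures differ by at most $\mathrm{TV}(\mathbb P,\mathbb P')$.

**Bernoulli divergence.** For $\mu,\mu'\in(0,1)$, we have $\mathrm{KL}(\mathrm{Ber}(\mu),\mathrm{Ber}(\mu'))\le(\mu-\mu')^2/(\mu'(1-\mu'))$.

**McShane's theorem.** For $\alpha\in(0,1]$, an $(L,\alpha)$-Hölder function from a subset of a metric space into a closed interval extends to an $(L,\alpha)$-Hölder function from the whole space into that interval.
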